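\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{P_{\mathrm{bot}}}
\newcommand{\Pf}{P_{\mathrm{fb}}}
\newcommand{\Ps}{P_{\mathrm{sum}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\begin{document}

\title{Minimum Downlink Power for Stabilizing\\ a Swarm of Control Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mother spacecraft senses $K$ unstable linear Gaussian plants and commands $K$ daughter probes over one Gaussian broadcast downlink with independent receiver noises. We ask what average power keeps every linear quadratic regulator (LQR) cost finite when the actuators are unconstrained. With separate bands, or with any linear policy, the power is at least the sum of the wideband Shannon limits of the loops. We show that a large swarm is governed by a maximum instead of a sum. We first prove that the minimum power equals that of the broadcast channel with perfect feedback, although the daughters have no return link. We then fix finitely many channel gains and spread the intrinsic entropy at each gain evenly over a growing number of daughters. In this limit, an explicit bottleneck formula gives the minimum power within a factor $4+7r$, where $r$ is the total entropy in nats per channel use. The converse holds for every $K$. When the gains and entropies of one swarm are scaled down together, it and a second swarm asymptotically need exactly the larger of their separate powers. For gains spanning a ratio $\Lambda$, the largest saving over the sum of the Shannon limits lies between $1+\ln\Lambda$ and $4+2\ln\Lambda$, so linear policies can lose an unbounded factor. The constructions need very large swarms and do not optimize the value of the cost.
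\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
Fang \emph{et al.} \cite{fang} studied an exploration system in which an orbiting mother senses several plants and sends commands to daughters on the surface. Each plant closes a sensing-communication-computing-control ($\mathbf{SC^3}$) loop, and the scarce resource is the mother's transmit power. In their design every loop has its own band and its own short code. A loop is stable once its share of the power passes a threshold, so the mother needs the sum of the thresholds.

This raises a basic question: must the power requirements of the loops add up? The mother-daughter architecture offers two resources that separate links leave unused. Every daughter can hear the whole downlink. Also, the mother watches every plant, so she can learn what each daughter heard. The system is therefore a Gaussian broadcast channel (BC) with feedback, whose capacity region is a long-standing open problem \cite{ozarow,lqg}.

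The known feedback gains for this channel come mainly from linear codes. They vanish at low signal-to-noise ratio (SNR), which is where space links operate. In this paper we show that the gain at low SNR can nevertheless be arbitrarily large. In a swarm, the same energy can serve near and far daughters at once.

\subsection{Related Works}
\subsubsection{Control Over Communication Channels}
Nair and Evans identified the intrinsic entropy as the data rate needed for stabilization \cite{nair}. Kostina and Hassibi derived the rate-cost bound used in \cite{fang}; see \cite{kostina}. Braslavsky \emph{et al.} found the SNR threshold of one Gaussian loop \cite{bras}. Sahai and Mitter related stabilization to coding with feedback, and showed that an actuator can signal back through its plant \cite{sahai}. Elia turned stabilizing controllers into feedback codes, including BC codes \cite{elia}. Zaidi \emph{et al.} gave sufficient conditions for stabilizing two plants over a Gaussian BC \cite{zaidi}. Our reduction from control to coding builds on \cite{sahai,elia} and on the rare high-power retransmissions of \cite{ajkramer}.

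\subsubsection{Broadcast Channels}
Bergmans proved the converse for the Gaussian BC without feedback \cite{bergmans}. Ozarow and Leung showed that feedback enlarges the region \cite{ozarow}. Their outer bound lets receivers share outputs. For identical receivers and a fixed total rate, the power bound it gives tends to zero as $K$ grows. Ardestanizadeh \emph{et al.} designed linear codes for $K$ receivers \cite{lqg}, and Belhadj Amor \emph{et al.} characterized linear-feedback coding by duality \cite{amor}.

The region that we achieve is Sato's outer bound for coding without feedback \cite{sato}. It is known to be achievable when weaker receivers are given the messages of stronger ones; see, e.g., \cite{kramershamai}. Recently, Yao and Jafar showed that non-signaling assistance achieves the Sato region of discrete BCs \cite{yao}. We show that in a swarm, ordinary feedback supplies the missing side information at vanishing cost. The scheme draws on erasure decoding \cite{forney}, overhearing \cite{wang}, and multiuser diversity \cite{knopp}. Our converse uses an auxiliary receiver, as in \cite{gohari}, and reverse hypercontractivity \cite{borell}, which was applied to other converses in \cite{liu}. Tab.~\ref{tab:rel} summarizes the comparison.

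\begin{table}[ht]
\centering
\caption{Comparison with related works}\label{tab:rel}
\begin{tabular}{llll}
\toprule
Work & Downlink & Use of feedback in the code & Power at low SNR\\
\midrule
Fang \emph{et al.} \cite{fang} & Separate bands & None & Sum over loops\\
Bergmans \cite{bergmans} & Broadcast & None & Sum over receivers\\
\cite{ozarow,elia,lqg} & Broadcast & Linear & Sum over receivers\\
This work (large swarms) & Broadcast & Nonlinear, through the plants & One bottleneck\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Contributions}
All results concern the model of Section~\ref{sec:model}, which has independent Gaussian noises, an average power constraint, and unconstrained actuators.
\begin{enumerate}
\item We prove that the minimum power for finite LQR costs equals the minimum power of the BC with perfect feedback (Theorem~\ref{thm:eq}). This holds for any number of symbols per cycle.
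\item We prove a converse for arbitrary gains that does not weaken as $K$ grows (Theorem~\ref{thm:conv}). In the large-swarm limit we match it within a factor $4+7r$ (Theorem~\ref{thm:swarm}). At low load, this determines the whole many-receiver feedback capacity region within about 6 dB, for any finite set of gains.
\item We prove an exact law for two large swarms. As the gains and entropies of one are scaled to zero together, the power for both approaches the larger of the two separate powers (Theorem~\ref{thm:max}).
\item We show that the largest saving over the sum of the wideband Shannon limits grows as the logarithm of the gain spread. Linear policies and separate bands obtain none of it (Theorem~\ref{thm:gain}).
\end{enumerate}

\subsection{Organization and Notation}
Section~\ref{sec:model} gives the model. Section~\ref{sec:main} treats the power minimization, and Section~\ref{sec:comp} compares the answer with conventional schemes. Section~\ref{sec:num} evaluates the bounds and discusses their limits. Section~\ref{sec:end} concludes.

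Information is measured in nats. We write $Y^t=(Y_1,\dots,Y_t)$, $Y_s^t=(Y_s,\dots,Y_t)$ and $[x]^+=\max\{x,0\}$. The transpose is $(\cdot)^\top$.

\section{System Model}\label{sec:model}
In cycle $i\ge0$, the plant and the measurement of loop $k\in\{1,\dots,K\}$ obey
\begin{equation}
\mathbf{x}_{k,i+1}=\mathbf{A}_k\mathbf{x}_{k,i}+\mathbf{B}_k\mathbf{u}_{k,i}+\mathbf{v}_{k,i},\qquad
\mathbf{y}_{k,i}=\mathbf{C}_k\mathbf{x}_{k,i}+\mathbf{w}_{k,i},
\end{equation}
with $\mathbf{x}_{k,i}\in\mathbb{R}^m$. Every eigenvalue of $\mathbf{A}_k$ has modulus greater than one, $(\mathbf{A}_k,\mathbf{B}_k)$ is controllable, and $(\mathbf{A}_k,\mathbf{C}_k)$ is observable. The initial state is nondegenerate Gaussian. The plant noises $\mathbf{v}_{k,i}$ and $\mathbf{w}_{k,i}$ are zero-mean Gaussian and identically distributed in time.

After measuring all plants, the mother sends $n\ge1$ real symbols in each cycle. At channel use $t$, daughter $k$ receives
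\begin{equation}\label{eq:ch}
Y_{k,t}=X_t+Z_{k,t},\qquad Z_{k,t}\sim\mathcal{N}(0,1/g_k).
\end{equation}
Here $g_k$ is the gain-to-noise ratio, and the daughters are ordered so that $0<g_1\le\dots\le g_K$. All initial states and noises are mutually independent.

A \emph{policy} chooses $X_t$ from the mother's measurements so far and her private randomness $W_0$. It chooses $\mathbf{u}_{k,i}$ from the symbols that daughter $k$ has received up to and including cycle $i$. These maps may be nonlinear and time-varying, and the inputs $\mathbf{u}_{k,i}$ are unconstrained. The daughters have no links to the mother or to each other. The power and the LQR costs are
\begin{equation}
P=\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\E X_t^2,\qquad
l_k=\limsup_{T\to\infty}\frac1T\sum_{i<T}\E\big[\mathbf{x}_{k,i}^\top\mathbf{Q}_k\mathbf{x}_{k,i}+\mathbf{u}_{k,i}^\top\mathbf{R}_k\mathbf{u}_{k,i}\big],
\end{equation}
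where $\mathbf{Q}_k\succ0$ and $\mathbf{R}_k\succeq0$. The \emph{load} of a loop is its intrinsic entropy per channel use. We write
\begin{equation}
r_k=\frac1n\ln|\det\mathbf{A}_k|,\qquad r_{\le k}=\sum_{l\le k}r_l,\qquad r=r_{\le K}.
\end{equation}

\section{Power Minimization for the Mother-Daughter Downlink}\label{sec:main}
We seek the least power with which all loops can be closed:
\begin{equation}
\mbox{(P1)}\qquad P^*=\inf_{\text{policies}}P\qquad\mbox{s.t.}\quad l_k<\infty,\ \forall k.
\end{equation}
We first remove the plants from the problem. A \emph{block scheme} of length $N$ consists of independent random variables $W_0,\dots,W_K$, independent of the channel noise, and inputs
\[
X_t=f_t(W_0,\dots,W_K,Y_1^{t-1},\dots,Y_K^{t-1}),\qquad t\le N,
\]
to the channel \eqref{eq:ch}. Its power is $N^{-1}\sum_t\E X_t^2$, and its rates are $I_k=N^{-1}I(W_k;Y_k^N)$. Consider
\begin{equation}
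\mbox{(P2)}\qquad \Pf=\inf_{\text{block schemes}}\frac1N\sum_{t=1}^N\E X_t^2\qquad\mbox{s.t.}\quad I_k>r_k,\ \forall k.
\end{equation}
Time division shows that $\Pf$ is finite. By random coding and Fano's inequality, it is the least power at which $(r_1,\dots,r_K)$ lies in the capacity region of the BC with perfect feedback.

\begin{theorem}\label{thm:eq}
For every system of Section~\ref{sec:model}, $P^*=\Pf$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:eq}.\end{IEEEproof}

Thus $P^*$ depends only on the gains and the loads. Once coding across cycles is allowed, neither the finite block length penalty nor the sensing noise affects the threshold.

Next, define the \emph{bottleneck power}
\begin{equation}\label{eq:bot}
\Pb=\max_{k}\ \frac{e^{2r_{\le k}}-1}{g_k}.
\end{equation}
Its $k$th term is the power that one link of gain $g_k$ needs to carry the loads of the $k$ weakest daughters.

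\begin{theorem}\label{thm:conv}
For every system of Section~\ref{sec:model} and every $\psi>0$,
\begin{equation}\label{eq:conv}
\sum_{k=1}^K\Big[1-\frac{g_k}{\psi}\Big]^+r_k\le\frac12\ln(1+\psi P^*).
\end{equation}
In particular, $P^*\ge\Pb/(4+7r)$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:conv}.\end{IEEEproof}

We now turn to swarms. A \emph{profile} is a finite list $\cA=\{(g_j,r_j)\}_{j=1}^J$ of positive gains and loads, in increasing order of gain. The system $\cA^{(M)}$ has $J$ classes. Class $j$ consists of $M$ daughters, each with gain $g_j$ and load $r_j/M$. Neither $\Pb$ nor $r$ depends on $M$. The swarm power is
\begin{equation}\label{eq:inf}
P_\infty(\cA)=\lim_{M\to\infty}P^*(\cA^{(M)})=\inf_M P^*(\cA^{(M)}).
\end{equation}
To see that the limit equals the infimum, take a feasible block scheme for $\cA^{(M)}$. Use it in turn on $\lceil M'/M\rceil$ groups of daughters that cover $\cA^{(M')}$. The constraints in (P2) are strict, so the result is feasible for all large $M'$, with the same power.

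\begin{theorem}\label{thm:swarm}
For every profile $\cA$,
\begin{equation}
\frac{\Pb}{4+7r}\le P_\infty(\cA)\le\Pb.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:swarm}.\end{IEEEproof}

The scheme rests on a property of Gaussian tails. Suppose that the mother sends a long packet as one point on the unit circle. Almost every daughter learns next to nothing. However, the noise occasionally carries an output very far in the direction of a signal point. That daughter can then be nearly certain of the packet, and she knows that she can. In a large class a few daughters are lucky in this way, and feedback tells the mother who they are. She appends the data of one of them to the packet and repeats the step with the next weaker class. \textbf{Algorithm~\ref{alg}} summarizes one block.

\begin{algorithm}[ht]
\caption{One Block of the Swarm Scheme}\label{alg}
\begin{algorithmic}[1]
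\REQUIRE A message for every daughter, and a Gaussian codebook indexed by $(w_1,\dots,w_J)$.
\FOR{$j=J,J-1,\dots,1$}
\STATE Send $(w_{j+1},\dots,w_J)$ as a point on the unit circle, in two channel uses.
\STATE Pick a daughter of class $j$ who detected it correctly, and let $w_j$ be her message. If there is none, draw $w_j$ at random.
\ENDFOR
\STATE Send the codeword of $(w_1,\dots,w_J)$.
\ENSURE Each daughter of class $j$ who made a detection uses it to decode $(w_1,\dots,w_j)$, and outputs $w_j$. The others output an erasure.
\end{algorithmic}
\end{algorithm}

The factor in Theorem~\ref{thm:swarm} has the right order in $r$. For one class, the linear code of \cite[Thm.~2]{lqg} gives $\Pb/P_\infty\ge 2r/(1-e^{-2r})$ as $M\to\infty$.

For widely separated swarms, the replacement of a sum by a maximum is exact. Given a profile $\cB$, let $\cB_\epsilon$ be obtained by multiplying all its gains and loads by $\epsilon$. It describes a more distant swarm with proportionally slower plants. By Theorem~\ref{thm:swarm}, $P_\infty(\cB_\epsilon)$ stays bounded away from zero and infinity as $\epsilon\to0$.

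\begin{theorem}\label{thm:max}
For any two profiles $\cA$ and $\cB$,
\begin{equation}
\lim_{\epsilon\to0}\Big(P_\infty(\cA\cup\cB_\epsilon)-\max\{P_\infty(\cA),P_\infty(\cB_\epsilon)\}\Big)=0.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:max}.\end{IEEEproof}

\section{Comparisons With Conventional Schemes}\label{sec:comp}
\subsection{Separate Bands and Linear Policies}
The natural benchmark is the sum of the wideband Shannon limits,
\begin{equation}
\Ps=\sum_{k=1}^K\frac{2r_k}{g_k}.
\end{equation}
It charges each loop $E_b/N_0=-1.59$ dB per bit of intrinsic entropy. Time division in the proportions $r_k/r$ needs the power $\Ps(e^{2r}-1)/(2r)$, which approaches the benchmark at low load. Broadcast coding without feedback needs $\sum_k(e^{2r_{\le k}}-e^{2r_{\le k-1}})/g_k\ge\Ps$ \cite{bergmans}.

Call a policy \emph{additive} if $X_t=\sum_{k=0}^KX_t^{(k)}$, where $X_t^{(0)}$ depends only on $W_0$, and $X^{(k)}_t$ depends only on $Z_k^{t-1}$ and on the initial state and plant noises of loop $k$ so far. Policies that are linear at the mother and the daughters are additive, even when time-varying. So are policies that run each loop separately on its own channel uses, as in \cite{fang}, whatever code is used inside a loop.

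\subsection{Analysis of the Power Saving}
\begin{theorem}\label{thm:gain}
Every additive policy with finite costs has $P\ge\Ps$. For $\Lambda>1$, let $\Gamma(\Lambda)$ be the supremum of $\Ps/P^*$ over all systems, with any number of loops, that satisfy $g_K/g_1\le\Lambda$. Then
\begin{equation}\label{eq:gain}
1+\ln\Lambda\le\Gamma(\Lambda)\le4+2\ln\Lambda .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Consider $T$ cycles of an additive policy and put $N=nT$. Let $W_k$ collect the initial state and plant noises of loop $k$ in these cycles. Reveal all other summands to daughter $k$. They are independent of $(W_k,Z_k^N)$, and subtracting them leaves $\tilde Y_t=X_t^{(k)}+Z_{k,t}$. Since $h(\tilde Y_t|W_k,\tilde Y^{t-1})\ge h(\tilde Y_t|W_k,Z_k^{t-1})=h(Z_{k,t})$,
\[
I(W_k;Y_k^N)\le\sum_t\big(h(\tilde Y_t)-h(Z_{k,t})\big)\le\frac{g_k}{2}\sum_t\operatorname{Var}X_t^{(k)}.
\]
The left side is at least $Nr_k-o(N)$, by \eqref{eq:need} in Appendix~\ref{app:eq}. The variances of independent summands add, so $P\ge\Ps$.

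For the upper bound in \eqref{eq:gain}, inequality \eqref{eq:conv} and $\ln(1+x)\le x$ give
\[
\sum_k2r_k[\psi-g_k]^+\le\psi^2P^*.
\]
Direct integration shows that
\[
\frac1{g_k}=\int_{g_1}^{g_K}\frac{2[\psi-g_k]^+}{\psi^3}\,d\psi+\frac{2g_K-g_k}{g_K^2}.
\]
Multiply by $2r_k$ and sum over $k$. The integral contributes at most $2P^*\ln\Lambda$. The last term contributes at most $4P^*$, by the choice $\psi=2g_K$.

For the lower bound, take the profile with $g_j=\Lambda^{(j-1)/(J-1)}$ and $r_{\le j}=\frac12\ln(1+g_jp)$. Scalar plants realize any positive loads. Here $\Pb=p$, so $P_\infty\le p$ by Theorem~\ref{thm:swarm}. Also, $\Ps$ does not depend on $M$, and
\[
\lim_{p\to0}\frac{\Ps}{p}=1+(J-1)\big(1-\Lambda^{-1/(J-1)}\big).
\]
The right side tends to $1+\ln\Lambda$ as $J\to\infty$.
\end{IEEEproof}

Fang \emph{et al.} observed that a control-oriented allocation protects the weakest loop \cite{fang}. Theorems~\ref{thm:swarm} and \ref{thm:max} give a stronger form of this principle for swarms. Up to the factor $4+7r$, the power is set by the single most demanding set $\{1,\dots,k\}$ of daughters.

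\section{Numerical Results and Discussion}\label{sec:num}
The numbers below are evaluations of the proved bounds, not simulations. The example in \cite{fang} has a total intrinsic entropy of 120 bits per cycle, four bands of 15 kHz, and a communication window of 10 ms. Using the whole window gives $n=1200$ and $r\approx0.069$. At this load $4+7r\approx4.49$, or 6.5 dB. Tab.~\ref{tab:num} evaluates \eqref{eq:gain}.

\begin{table}[ht]
\centering
\caption{Bounds on the largest power saving $\Gamma(\Lambda)$}\label{tab:num}
\begin{tabular}{lccc}
\toprule
Gain spread $\Lambda$ & 10 dB & 30 dB & 60 dB\\
\midrule
Approached by large swarms & 3.30 & 7.91 & 14.82\\
Exceeded by no system & 8.61 & 17.82 & 31.63\\
\bottomrule
\end{tabular}
\end{table}

The converses apply to systems of every size. The constructions establish limits and are not practical designs, for two reasons. First, they use the extreme tails of the noise and hence enormous swarms. Some growth in $K$ is unavoidable, because the single-link bound $P^*\ge2r_k/g_k$ limits the saving to $K$. We do not determine the smallest swarm that gives a prescribed saving. Second, signaling through the plants makes the LQR costs very large, although finite. The power needed for a prescribed cost remains open, as do the best constants in Theorems~\ref{thm:swarm} and \ref{thm:gain}.

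\section{Conclusions}\label{sec:end}
We have identified the minimum stabilizing power of the mother-daughter system with that of a Gaussian BC with feedback. For large swarms, we have determined it within a factor $4+7r$. We have also shown that two widely separated swarms asymptotically need only the larger of their powers. The addition of power across loops is therefore a property of separate and linear designs. The saving available to other designs is unbounded and, at best, logarithmic in the spread of the gains.

\appendices
\section{Proof of Theorem~\ref{thm:eq}}\label{app:eq}
\subsection{From a Policy to a Block Scheme}
Take a policy with finite costs and finite power $P$. Let $N=nT$ and $W_k=(\mathbf{x}_{k,0},(\mathbf{v}_{k,i},\mathbf{w}_{k,i})_{i<T})$. Each measurement of plant $k$ is a function of $W_k$ and of earlier outputs of daughter $k$. So the first $T$ cycles form a block scheme, of power at most $P+o(1)$.

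The difference $\mathbf{x}_{k,T}-\mathbf{A}_k^T\mathbf{x}_{k,0}$ is a function of $Y_k^N$ and the process noises $\mathbf{v}_k$. Finite cost gives $\E\|\mathbf{x}_{k,T}\|^2=O(T)$. Hence
\begin{equation}\label{eq:need}
\begin{aligned}
I(W_k;Y_k^N)&\ge h(\mathbf{x}_{k,0})-h(\mathbf{x}_{k,0}|Y_k^N,\mathbf{v}_k)\\
&\ge h(\mathbf{x}_{k,0})+T\ln|\det\mathbf{A}_k|-h(\mathbf{x}_{k,T})\ \ge\ Nr_k-O(\ln T).
\end{aligned}
\end{equation}
Now share an arbitrarily small fraction of the time with a fixed block scheme whose rates exceed $r_k+1$. For large $T$ the result is feasible for (P2). Thus $\Pf\le P$.

\subsection{A Normal Form for Codes}
\begin{lemma}\label{lem:normal}
Take a block scheme of length $N$, power $P$ and rates $I_k$. Fix $P'>P$ and $0<r_k'<I_k$. For each large $L$ and each joint law of messages from sets of sizes $\lceil e^{LNr_k'}\rceil$, there is a deterministic feedback code with the following properties.
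\begin{enumerate}
\item It has $N$ rounds of $L$ channel uses. The input of round $t$ has a fixed squared norm $E_t>0$, and $\sum_tE_t=LNP'$.
\item After each round, each daughter computes from her outputs a \emph{report} with finitely many values. The inputs depend only on the messages and earlier reports. Each daughter's decision depends only on her own reports.
\item The probability that some decision is wrong tends to zero as $L\to\infty$, uniformly in the message law.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Draw independent codebooks whose codewords for daughter $k$ consist of $L-1$ independent copies of $W_k$. Feed the selected codewords to $L-1$ parallel runs of the scheme, with independent copies of $W_0$. Round $t$ carries the $t$th symbol of every run. For every message tuple the runs are independent and identically distributed, and the unsent codewords are independent of the outputs. By Shannon's random coding argument, threshold decoding of the information density has vanishing error.

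Put $E_t=L(\E X_t^2+P'-P)$. If the energy of the $L-1$ symbols of round $t$ exceeds $E_t$, replace them by zeros. By the law of large numbers this has vanishing probability. Use the last symbol to bring the energy to exactly $E_t$.

Next replace each output $Y$, at both the encoder and the decoder, by $\delta(\lfloor Y/\delta\rfloor+U)$. Here $U$ is a fresh shared dither, uniform on $[0,1]$, and the integer part is clipped to $[-b,b]$. As $\delta\to0$ and $b\delta\to\infty$, the conditional law of this variable tends to that of $Y$ in total variation, uniformly over the bounded inputs. There are only $KLN$ outputs, so the error probability changes by arbitrarily little. The clipped integers are the reports. Finally, fix the codebooks, dithers and copies of $W_0$ at values for which the error is at most its mean.
\end{IEEEproof}

\subsection{From a Block Scheme to a Policy}
Take a block scheme feasible for (P2), of length $N$ and power $P$. Fix $P'>P$, rates $r_k<r_k'<I_k$, and $\epsilon>0$ with $(n-2\epsilon)r'_k>nr_k$ for all $k$. We omit the index $k$ where possible.

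We use three operations on a plant.
\begin{itemize}
\item \emph{Observe.} If the daughter is idle for $m$ cycles, observability gives the mother an estimate $\hat{\mathbf{x}}$ of the state at their start. Its error is a fixed linear function of the plant noises.
\item \emph{Steer.} By controllability, the daughter can add any vector to the state within $m$ cycles, using inputs linear in that vector.
\item \emph{Report.} Fix $\mathbf{b}$ with $\mathbf{Bb}\ne0$. To report an integer $s$, the daughter applies $Gs\mathbf{b}$ once, between two idle periods of $m$ cycles. From the two estimates the mother obtains $Gs\mathbf{Bb}$ plus a Gaussian error of fixed law. Rounding recovers $s$ with an error probability that vanishes as $G\to\infty$.
\end{itemize}

A \emph{phase} of $T'$ cycles begins with an observation, after which the mother computes $\boldsymbol{\xi}=\mathbf{A}^{T'}\hat{\mathbf{x}}$. The daughter obtains an estimate $\hat{\boldsymbol{\xi}}$ from the downlink. In the last $m$ cycles she subtracts $\hat{\boldsymbol{\xi}}$ from the state, together with the effect of her own reports, which she knows exactly. The final state is
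\begin{equation}\label{eq:phase}
\boldsymbol{\xi}-\hat{\boldsymbol{\xi}}+\mathbf{e},
\end{equation}
where $\mathbf{e}$ is a linear function of the plant noises of that phase. The policy alternates analog phases of a fixed length with digital phases of length $T$, and starts with an analog phase. Choose $\Delta\ge1$ such that $\E\|\mathbf{e}\|^2\le\Delta^2$ in the digital phase of every loop. Below, $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$.

\emph{Analog phase.} The mother sends the coordinates of all the vectors $\boldsymbol{\xi}_k/\Delta$ in $Km$ channel uses. Each daughter multiplies her own $m$ outputs by $\Delta$. By \eqref{eq:phase}, the final states then have a fixed zero-mean Gaussian law, whatever happened earlier. In the next digital phase, $\hat{\mathbf{x}}/\Delta$ is therefore zero-mean Gaussian, with covariance bounded uniformly in $T$.

\emph{Digital phase.} If $\|\hat{\mathbf{x}}\|\le T\Delta$, let $\mathbf{q}$ be the point of $\mathbb{Z}^m$ nearest to $\boldsymbol{\xi}/\Delta$. Otherwise let $\mathbf{q}=0$. The unit cubes centered at the possible values of $\mathbf{q}$ lie in the image under $\mathbf{A}^T$ of a ball of radius $T+\sqrt m\|\mathbf{A}^{-T}\|=T+o(1)$. By volume, there are at most $e^{nTr_k+o(T)}$ values. They fit into the message sets of Lemma~\ref{lem:normal} with $L=\lfloor(n-2\epsilon)T/N\rfloor$. Send them by that code, passing the reports through the plants. An unused message is read as $\mathbf{q}=0$.

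A repair slot of $n'=\lceil\epsilon T\rceil$ channel uses follows. Let $a=\max_k\|\mathbf{A}_k\|$ and fix $\alpha>2\ln a$. The number of message tuples is $\Theta=e^{O(T)}$. In the ball of radius $\varrho\sqrt{\beta T}$ in $\mathbb{R}^{n'}$, take a maximal $\sqrt{\beta T}$-separated set containing the origin. By volume it has at least $\varrho^{n'}$ points. For a large constant $\varrho$, we can thus keep the origin and one nonzero point for each tuple. Nearest-neighbor detection of these points fails with probability at most $\Theta e^{-g_1\beta T/8}\le e^{-\alpha T}$, for a large constant $\beta$.

The mother computes all decisions from the reports. She sends the origin if they are all correct, and the point of the true tuple otherwise. A daughter who detects a nonzero point replaces her decision accordingly. Choose $G$ so large that some report is misread with probability at most $e^{-\alpha T}$. A reading outside the report alphabet is replaced by a default value. The final decision $\hat{\mathbf{q}}$ is then wrong with probability $O(e^{-\alpha T})$. The repair slot has energy $O(T)$ and is nonzero with probability $o(1)$. The whole phase takes $LN+n'+O(1)\le nT$ channel uses, as required.

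\emph{Power and costs.} Put $\hat{\boldsymbol{\xi}}=\Delta\hat{\mathbf{q}}$. The Gaussian tail of $\hat{\mathbf{x}}/\Delta$ gives, for some $c>0$,
\[
\E\|\boldsymbol{\xi}/\Delta-\mathbf{q}\|^2\le \frac m4+O(a^{2T}e^{-cT^2}),\qquad
\E\|\mathbf{q}-\hat{\mathbf{q}}\|^2=O(T^2a^{2T}e^{-\alpha T}).
\]
So the state after a digital phase has second moment $O(\Delta^2)$, and the next analog phase uses expected energy $O(1)$. A pair of phases uses expected energy $LNP'+o(T)$, and the power is at most $P'+o(1)$. For fixed $T$, all states and inputs have finite second moments, which repeat periodically after the first phase. All costs are therefore finite, and $P^*\le\Pf$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
We use the following case of Borell's reverse hypercontractive inequality \cite{borell}. Let $Z_0$ and $Z'$ be independent centered Gaussians with $\theta=\operatorname{Var}Z'/\operatorname{Var}(Z_0+Z')\in(0,1)$. Then every bounded measurable $\varphi\ge0$ satisfies
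\begin{equation}\label{eq:borell}
\E\ln\E[\varphi(Z_0+Z')\,|\,Z_0]\ \ge\ \frac1\theta\ln\E\big[\varphi(Z_0+Z')^\theta\big].
\end{equation}

\begin{lemma}\label{lem:swap}
Let $0<g<\psi$ and $\theta=1-g/\psi$. Let $Z\sim\mathcal{N}(0,1/g)$ be arbitrarily dependent on $(X,W,F)$, where $W$ takes finitely many values. Let $Z_0\sim\mathcal{N}(0,1/\psi)$ be independent of all of them. Then
\[
I(W;X+Z\,|\,F)\le I(W;X+Z_0\,|\,F)+\frac1\theta I(Z;X,W,F).
\]
\end{lemma}
\begin{IEEEproof}
Let $q(w|y,f)$ be the law of $W$ given $X+Z=y$ and $F=f$. Put $q'(w|v,f)=\E q(w|v+Z',f)$, where $Z'\sim\mathcal{N}(0,1/g-1/\psi)$. This is again a probability distribution in $w$. Fix $(x,w,f)$ and apply \eqref{eq:borell} to $\varphi(z)=q(w|x+z,f)$. With the variational formula for relative entropy, this gives
\[
\E\ln q'(w|x+Z_0,f)\ge\E[\ln\varphi(Z)\,|\,x,w,f]-\frac1\theta D\big(P_{Z|x,w,f}\,\|\,\mathcal{N}(0,1/g)\big).
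\]
Average over $(X,W,F)$. The left side becomes at most $-H(W|X+Z_0,F)$. The right side becomes $-H(W|X+Z,F)-\theta^{-1}I(Z;X,W,F)$.
\end{IEEEproof}

Take any block scheme of power $P$. Add a receiver $V_t=X_t+Z_{0,t}$ with independent noise of variance $1/\psi$, whose output is \emph{not} fed back. Let
\[
H_t=(W_0,\dots,W_K,Z_1^{t-1},\dots,Z_K^{t-1}).
\]
It determines $X_t$ and all $Y_k^{t-1}$, and it is independent of the noises at time $t$.

Fix $k$ with $\theta_k=1-g_k/\psi>0$, and let $W$ be a finite-valued function of $W_k$. We exchange the outputs of daughter $k$ for those of the new receiver, one at a time. Apply Lemma~\ref{lem:swap} with $X=X_t$, $Z=Z_{k,t}$, $Z_0=Z_{0,t}$ and $F=(Y_k^{t-1},V_{t+1}^N)$. The required independence of $Z_{0,t}$ holds because $V_t$ is not fed back. We obtain
\[
I(W;Y_k^t,V_{t+1}^N)-I(W;Y_k^{t-1},V_t^N)\le\frac{I(Z_{k,t};H_t,V^N)}{\theta_k}=\frac{I(Z_{k,t};V^N|H_t)}{\theta_k}.
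\]
Sum over $t$, take the supremum over $W$, and use $\theta_k\le1$:
\[
\theta_kI(W_k;Y_k^N)\le I(W_k;V^N)+\sum_{t=1}^NI(Z_{k,t};V^N|H_t).
\]
The $W_k$ are independent, and so are $Z_{1,t},\dots,Z_{K,t}$ given $H_t$. Summing over $k$ and using the chain rule therefore gives
\begin{align*}
\sum_k[\theta_k]^+I(W_k;Y_k^N)&\le I(H_1;V^N)+\sum_{t=1}^NI(Z_{1,t},\dots,Z_{K,t};V^N|H_t)\\
&=I(H_{N+1};V^N)=I(X^N;V^N)\le\frac N2\ln(1+\psi P).
\end{align*}
With Theorem~\ref{thm:eq}, this proves \eqref{eq:conv}.

For the last claim, fix $k$ and put $\rho=2r_{\le k}$, $b=2+\rho$ and $\vartheta=1-1/b$. Take $\psi=bg_k$ in \eqref{eq:conv}. By concavity $1-e^{-\vartheta\rho}\ge\vartheta(1-e^{-\rho})$, so
\[
bg_kP^*\ge e^{\vartheta\rho}-1\ge\vartheta e^{-\rho/b}(e^\rho-1).
\]
Since $e^x\le1+(e-1)x$ on $[0,1]$,
\[
\frac{e^\rho-1}{g_kP^*}\le\frac{b^2e^{\rho/b}}{b-1}\le\frac{(2+\rho)(2+e\rho)}{1+\rho}\le4+\frac72\rho\le4+7r.
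\]
Maximizing over $k$ completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:swarm}}\label{app:swarm}
The lower bound follows from Theorem~\ref{thm:conv}. For the upper bound, Theorem~\ref{thm:eq} allows us to work with block schemes.

\begin{lemma}\label{lem:catch}
Fix $g>0$, $\lambda>0$ and a finite set $\mathcal{S}$. For all large $M$ there are unit vectors $\mathbf{d}_s\in\mathbb{R}^2$, $s\in\mathcal{S}$, and a detector with values in $\mathcal{S}\cup\{\perp\}$ such that, whenever $\mathbf{d}_s$ is sent at gain $g$, the output $\hat s$ satisfies
\[
\Pr(\hat s=s)=\lambda/M,\qquad \Pr(\hat s\ne\perp)\le2\lambda/M.
\]
\end{lemma}
\begin{IEEEproof}
Space the vectors equally on the circle. The detector outputs $s$ on the unit disc centered at $\tau\mathbf{d}_s$, and outputs $\perp$ outside these discs. The discs are disjoint for large $\tau$. The probability $p(\tau)$ of a correct output does not depend on $s$. It is positive and continuous, and it tends to zero. So for large $M$ we can choose $\tau$ with $p(\tau)=\lambda/M$, and $\tau\to\infty$ as $M\to\infty$.

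Let $\mathbf{y}$ lie in the disc of $s'\ne s$. The ratio of its densities under $s$ and under $s'$ is
\[
\exp\big(g\langle\mathbf{y},\mathbf{d}_s-\mathbf{d}_{s'}\rangle\big)\le\exp\Big(2g-g\tau\big(1-\cos(2\pi/|\mathcal{S}|)\big)\Big).
\]
For large $\tau$ this is below $1/|\mathcal{S}|$. All wrong outputs together then have probability at most $p(\tau)$.
\end{IEEEproof}

We use this detector to supply side information. A \emph{role} is a receiver of gain $g$ in some code, with or without feedback. It is first told a value $s\in\mathcal{S}$ that the mother knows. It then uses its later outputs to decode a fresh message, uniform on a set $\mathcal{W}$.

To \emph{recruit} for the role, take a pool of $M$ daughters of gain $g$. Each has her own fresh message $W_k$, uniform on $\mathcal{W}$. The mother sends $\mathbf{d}_s$ and chooses uniformly among the members with $\hat s=s$. She then runs the code with the message and the feedback of that member. If there is no such member, she simulates one using $W_0$. Every member with $\hat s\ne\perp$ runs the decoder of the role and outputs an estimate $\hat W_k$. The others output $\perp$. Nobody is told who was chosen. Different roles of one code use disjoint pools.

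\begin{lemma}\label{lem:recruit}
Recruiting takes two channel uses and unit energy, and does not change the law of the run of the code. If the role has error probability at most $\eta$ and $M$ is large, then each member of the pool has
\begin{equation}\label{eq:recruit}
I(W_k;\hat W_k)\ge\frac1M\Big((1-e^{-\lambda}-\eta)\ln|\mathcal{W}|-2\lambda\Big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The choice is independent of the members' messages and of all later noise. The chosen message is therefore uniform and independent of the past, and the chosen member's later noise is fresh. This proves the first claim.

Given $s$, the detections are independent, so no member is available with probability $(1-\lambda/M)^M\le e^{-\lambda}$. A member is thus chosen and decodes correctly with probability at least $1-e^{-\lambda}-\eta$. By symmetry, $\Pr(\hat W_k=W_k)\ge(1-e^{-\lambda}-\eta)/M$.

Let $q(\cdot|\perp)$ be uniform. For $\hat w\ne\perp$, let $q(w|\hat w)=\frac1{2|\mathcal{W}|}+\frac12\mathbf{1}\{w=\hat w\}$. Then
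\[
I(W_k;\hat W_k)\ge\E\ln\big(|\mathcal{W}|\,q(W_k|\hat W_k)\big)\ge\Pr(\hat W_k=W_k)\ln|\mathcal{W}|-\Pr(\hat W_k\ne\perp)\ln2.
\]
Lemma~\ref{lem:catch} bounds the last probability by $2\lambda/M$.
\end{IEEEproof}

The loss $2\lambda$ in \eqref{eq:recruit} does not grow with $|\mathcal{S}|$ or $M$. This is what makes the side information asymptotically free.

Now fix $P>\Pb$. Choose $r_j'>r_j$ with $\sum_{i\le j}r_i'<\frac12\ln(1+g_jP)$ for every $j$. Choose $\lambda$ large and $\eta$ small so that $(1-e^{-\lambda}-\eta)r_j'>r_j$ for every $j$.

Draw a codebook of length $N$ with independent $\mathcal{N}(0,P)$ entries. Index it by $(w_1,\dots,w_J)$, where $w_j$ has $\lceil e^{Nr_j'}\rceil$ values. A receiver of gain $g_j$ that knows $(w_{j+1},\dots,w_J)$ faces a random Gaussian code whose rate is below its capacity. For large $N$ we can therefore fix a codebook of average power at most $P+\eta$ in which each of these $J$ roles has error probability at most $\eta$.

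Recruit for the roles in the order $J,J-1,\dots,1$, using class $j$ as the pool for role $j$. At each step the mother already knows the required side information. This is Algorithm~\ref{alg}. It is a block scheme of length $N+2J$ and expected energy at most $N(P+\eta)+J$. By \eqref{eq:recruit} and data processing, each daughter of class $j$ has rate at least
\[
\frac{(1-e^{-\lambda}-\eta)Nr_j'-2\lambda}{M(N+2J)}>\frac{r_j}{M},
\]
provided that first $N$ and then $M$ are large. Hence $P_\infty(\cA)\le P+\eta$. Letting $\eta\to0$ and $P\downarrow\Pb$ finishes the proof. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:max}}\label{app:max}
The mother can simulate absent daughters, so removing daughters cannot increase $\Pf$. The difference in the theorem is therefore nonnegative. We will prove that, for all profiles,
\begin{equation}\label{eq:claim}
\limsup_{\epsilon\to0}P_\infty(\cA\cup\cB_\epsilon)\le\max\{P_\infty(\cA),P_\infty(\cB)\}.
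\end{equation}
The left side is unchanged when $\cB$ is replaced by $\cB_{\epsilon_0}$. So we may replace $P_\infty(\cB)$ on the right by $\inf_{\epsilon_0>0}P_\infty(\cB_{\epsilon_0})$, and the theorem follows.

The idea is to send the signal of the far swarm as a rotation of the signal of the near swarm.

\subsection{Ingredients}
Fix $P$ above the right side of \eqref{eq:claim}. Choose $M$ such that $\cA^{(M)}$ and $\cB^{(M)}$ both have feasible block schemes of power below $P$. Their rates exceed $1+\kappa$ times the loads for some $\kappa>0$. Choose $\lambda$ and $\eta$ with
\begin{equation}\label{eq:margin}
(1+\kappa)(1-e^{-\lambda}-2\eta)>1.
\end{equation}
Apply Lemma~\ref{lem:normal} with independent uniform messages, power $P$, and rates equal to $1+\kappa$ times the loads. This gives an $\cA$-code and a $\cB$-code with error probabilities at most $\eta$. Their total lengths $N_A$ and $N_B$ can be taken as large as we wish. Their round energies $E_t$ and $E'_s$ sum to $N_AP$ and $N_BP$. Each code has only finitely many possible round inputs. Neither code depends on $\epsilon$.

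Let $L$ be the round length of the $\cB$-code and put $D=2^{L+1}$. We use a real orthogonal design, as in \cite{tarokh}. For $1\le i\le L+1$, define the $D\times D$ matrix
\[
\mathbf{O}_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\mathbf{I}_2^{\otimes(L+1-i)}.
\]
These matrices are symmetric, square to the identity, and anticommute. Hence $\mathbf{O}(\mathbf{c})=\sum_ic_i\mathbf{O}_i$ is orthogonal for every unit vector $\mathbf{c}$. Also, for every $\mathbf{z}$, the vectors $\mathbf{O}_i\mathbf{z}$ are mutually orthogonal with norm $\|\mathbf{z}\|$. Both facts persist when the matrices act blockwise on vectors whose length is a multiple of $D$.

\subsection{Construction}
Put
\[
q_{t,s}=D\Big\lceil\frac{E_s'}{\epsilon DE_t}\Big\rceil,\qquad q_t=\sum_sq_{t,s},
\]
and let $Q$ be a common multiple of the $q_t$. Run $Q$ independent copies of the $\cA$-code, round by round. Before round $t$ the mother knows its $Q$ input vectors, which we call \emph{carriers}. She splits them into batches of $q_t$ carriers. Each batch will carry one run of the $\cB$-code with fresh messages.

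Each receiver of the $\cB$-code, of gain $g$ say, becomes a role of gain $\epsilon g$. Its side information is the list of carriers in the batch, which ranges over a finite set. At the start of the batch, the mother recruits for every role from a pool of size $M'$.

In round $s$ of the $\cB$-code, let $\boldsymbol{\chi}\in\mathbb{R}^L$ be the input that this code prescribes. Let $\mathbf{z}$ be the concatenation of the next $q_{t,s}$ carriers. Its norm is deterministic, and $\epsilon\|\mathbf{z}\|^2\ge E_s'=\|\boldsymbol{\chi}\|^2$. Extend $\boldsymbol{\chi}/(\sqrt\epsilon\|\mathbf{z}\|)$ to a unit vector $\mathbf{c}$ by one nonnegative coordinate. The mother sends $\mathbf{O}(\mathbf{c})\mathbf{z}$ in place of $\mathbf{z}$, which costs no extra time or energy.

\emph{Far daughters.} A role knows $\mathbf{z}$. From its output $\mathbf{Y}$ it computes, for $i\le L$,
\[
\frac{\sqrt\epsilon}{\|\mathbf{z}\|}\langle\mathbf{Y},\mathbf{O}_i\mathbf{z}\rangle=\chi_i+\tilde Z_i.
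\]
Given the past, the $\tilde Z_i$ are independent $\mathcal{N}(0,1/g)$, and they are independent across roles. This is exactly the channel for which the $\cB$-code was designed. Each role thus has error probability at most $\eta$.

\emph{Near daughters.} In one more channel use, the mother announces $\boldsymbol{\chi}$ by amplitude modulation. It lies in a finite set that does not depend on $\epsilon$. So an energy independent of $\epsilon$ lets all daughters of $\cA^{(M)}$ read it correctly with probability at least $1-\eta/N_A$. They compute $\mathbf{c}$ and apply $\mathbf{O}(\mathbf{c})^\top$, which leaves $\mathbf{z}$ in fresh white noise. The mother computes their reports as though they had read the announcement correctly. One copy of the $\cA$-code involves at most $N_A$ announcements, so its error probability is at most $2\eta$.

\subsection{Rates and Power}
As $\epsilon\to0$, we have $q_t=(1+o(1))N_BP/(\epsilon E_t)$. The number of batches is therefore
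\[
\sum_t\frac{Q}{q_t}=(1+o(1))\,\frac{\epsilon QN_A}{N_B}.
\]
Recruiting and announcements add to each batch a time and an energy bounded independently of $\epsilon$ and $M'$. The block scheme thus has length $(1+o(1))QN_A$ and power $P+o(1)$.

The messages of different copies and batches are independent, so the information about all of them is at least the sum over the individual messages. By Fano's inequality, a daughter of $\cA^{(M)}$ with load $\bar r$ has rate at least
\[
(1-o(1))\big((1-2\eta)(1+\kappa)\bar r-N_A^{-1}\ln2\big).
\]
By \eqref{eq:recruit}, each pool member for a receiver of $\cB^{(M)}$ with load $\bar r$ has rate at least
\[
(1-o(1))\frac{\epsilon}{M'}\Big((1-e^{-\lambda}-\eta)(1+\kappa)\bar r-\frac{2\lambda}{N_B}\Big).
\]
Take $N_A$ and $N_B$ large, then $\epsilon$ small, and finally $M'$ large enough for Lemma~\ref{lem:catch}. By \eqref{eq:margin}, these rates exceed $\bar r$ and $\epsilon\bar r/M'$, respectively.

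Repeat the scheme $M'$ times, with the same pools and a different group of near daughters each time. The result is feasible for $(\cA\cup\cB_\epsilon)^{(MM')}$. By \eqref{eq:inf}, $P_\infty(\cA\cup\cB_\epsilon)\le P+o(1)$, which proves \eqref{eq:claim}. \hfill$\blacksquare$

\end{document}
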